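\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\theoremstyle{definition}
\newtheorem{theos}{Theorem}
\newtheorem{props}{Proposition}
\newtheorem{lems}{Lemma}
\newtheorem{cors}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,\, #2\rangle}
\newcommand{\avg}[1]{\operatorname{Avg}\left(#1\right)}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\begin{center}
{\bf\LARGE Gradient guarantees for non-convex problems\\[4pt] with two non-smooth components}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how quickly one can find a point with a small gradient for a function $f=g-h+\varphi$, where $g$ is smooth and $h,\varphi$ are convex. Khamaru and Wainwright showed that $O(\eps^{-2})$ iterations suffice if $\varphi$ vanishes or $h$ is smooth. We obtain guarantees when neither $h$ nor $\varphi$ is differentiable. In this case their proximal method may never produce a small gradient. For every polyhedral $\varphi$, we show that a rounding step restores the rate $O(\eps^{-2})$; taking $\varphi\equiv0$ recovers their bound with its constant. For the $\ell_1$-norm in dimension $d$, we obtain the rate $O(\sqrt d\,\eps^{-2})$ and prove it optimal in high dimensions, up to a factor $\log d$. For group and nuclear norms we obtain $O(\eps^{-3})$, and we prove that this exponent is optimal already for one Euclidean norm. Finally, we give a polynomial rate in each fixed dimension for arbitrary convex $\varphi$, assuming only a bounded level set.
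\end{abstract}

\section{Introduction}

Many estimators are defined by a smooth loss $g$, a convex penalty or constraint $\varphi$, and a concave correction $-h$. Often both $\varphi$ and $h$ have kinks. In best subset selection, for instance, $\varphi$ is a multiple of the $\ell_1$-norm and $h$ sums the largest entries in magnitude~\cite{GTT}. A point $x$ is critical if $\nabla g(x)-u+v=0$ for some $u\in\partial h(x)$ and $v\in\partial\varphi(x)$. Khamaru and Wainwright~\cite{KW} call any such vector $\nabla g(x)-u+v$ a \emph{gradient} of $f$ at $x$, and they measure progress by its norm.

Their first main result~\cite[Theorem 1]{KW} bounds this norm at the rate $k^{-1/2}$ for an arbitrary convex $h$. It requires $\varphi\equiv0$, and any constraint must be inactive on the initial level set. Their second main result~\cite[Theorem 2]{KW} admits a general $\varphi$, but its gradient bound requires $h$, or alternatively $\varphi$, to have a Lipschitz gradient. Thus only one of the two components may be non-smooth.

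Later work has sharpened these bounds. Abbaszadehpeivasti et al.~\cite{AKZ} and Rotaru et al.~\cite{RPG} derived tight rates for the difference-of-convex (DC) algorithm when at least one component is smooth; these are the results closest to ours. Gratton and Toint~\cite{GT} refined the asymptotic rate for smooth problems, and Xu et al.~\cite{Xu} allowed H\"older continuous gradients. When both components are non-smooth, the rates known to us concern weaker criteria: the step length~\cite{KW}, the decrease of a convex model~\cite{AKZ}, or subgradients taken at two different points~\cite{SS}. Indeed, the paper~\cite{AKZ} changes the criterion because the DC algorithm can fail to meet the original one. Other work on this setting concerns convergence of the iterates~\cite{LPT} or directional stationarity of limit points~\cite{PRA,FY,LHP}. For general Lipschitz functions, a point with a small subgradient cannot be found in a bounded number of queries~\cite{Zhang}, and even approaching one is hard~\cite{KS}.

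In this paper, we keep the original criterion and remove the smoothness assumption. The obstruction is that an iterate can lie extremely close to a kink of $\varphi$ without lying on it. The remedy is to move such an iterate onto the kink \emph{before} evaluating $\partial h$. The cost of this move is quadratic in its length. The decrease that it secures at the next step is linear in the gradient norm.

Several ingredients have earlier sources. Special treatment of nearly active constraints goes back to Zoutendijk~\cite{Zou}, and our condition number is of Hoffman's type~\cite{Hof}. Hard thresholding~\cite{BD} and the convex envelope that we use to analyze it~\cite{LO} are known from sparse and low-rank approximation. Our lower bounds use the hidden-chain method of~\cite{WS,CDHS}. Our general method borrows from Ekeland's principle~\cite{Eke}, and from the warm starts and hyperplane searches of~\cite{Vav,BM}.

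\subsection*{Overview of our results}
\begin{itemize}
\item Theorem~\ref{ThmPoly} extends the gradient bound of~\cite[Theorem 1]{KW} to every polyhedral penalty or constraint. Proposition~\ref{PropFail} shows that the proximal method of~\cite{KW} must be modified to achieve this.
\item Theorem~\ref{ThmThresh} gives explicit bounds of order $\sqrt d\,\eps^{-2}$ for the $\ell_1$-norm, and of order $\eps^{-3}$ for group and nuclear norms.
\item Theorem~\ref{ThmGen} gives a bound of order $\eps^{-2d}$, uniformly over all convex $\varphi$.
\item Theorem~\ref{ThmLower} provides lower bounds for all randomized algorithms. They match the first rate of Theorem~\ref{ThmThresh} up to a logarithm, and the second up to a constant.
\end{itemize}

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $B(x,r)$ for a closed ball. We set $\prox_{\alpha\varphi}(z)=\arg\min_x\{\alpha\varphi(x)+\frac12\|x-z\|^2\}$ and $\avg{a^k}=\frac1k\sum_{j=1}^ka^j$.

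\section{Problem setup}

We consider the problem
\begin{align*}
f^*=\inf_{x\in\real^d}f(x),\qquad f=g-h+\varphi,
\end{align*}
under the following condition, whose name we keep from~\cite{KW}.

\paragraph{Assumption PR:} The gradient of $g$ is $M_g$-Lipschitz, $h:\real^d\to\real$ is convex, $\varphi$ is proper, convex and lower semi-continuous, and $f^*>-\infty$.

\medskip
The function $\varphi$ is known to the algorithm. A query at $x$ returns $g(x)$, $\nabla g(x)$, $h(x)$ and one subgradient $u(x)\in\partial h(x)$, over which we have no control. We let $\nabla f(x)$ be the shortest vector in $\nabla g(x)-u(x)+\partial\varphi(x)$, so that
\begin{align}\label{EqnGrad}
\|\nabla f(x)\|=\dist\big(0,\ \nabla g(x)-u(x)+\partial\varphi(x)\big).
\end{align}
This quantity is $+\infty$ if $\partial\varphi(x)$ is empty. Given $x^0\in\dom\varphi$ and a step size $\alpha\in(0,1/M_g]$, we write
\begin{align*}
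\Delta=f(x^0)-f^*\qquad\text{and}\qquad z^k=x^k-\alpha\big(\nabla g(x^k)-u(x^k)\big).
\end{align*}
The proximal method of~\cite[Algorithm 2]{KW} is the update $x^{k+1}=\prox_{\alpha\varphi}(z^k)$. It has no gradient guarantee under Assumption PR, even for the most familiar penalty.

\begin{props}\label{PropFail}
Let $d=3$, $g=\frac12\|\cdot\|^2$, $\varphi=\|\cdot\|_1$ and $\alpha=1$. There are a Lipschitz convex function $h$ and a point $x^0$ such that the sequence $x^{k+1}=\prox_{\alpha\varphi}(z^k)$ has $\|\nabla f(x^k)\|>1$ for every $k$. Moreover, $f$ is coercive and $h$ is differentiable at every iterate.
\end{props}
\noindent The construction is given in Appendix~\ref{AppFail}.

\section{Main results}

We present three methods. The first two are proximal methods with a rounding step, and they use one query per iteration. The third applies to every $\varphi$ and is mainly of theoretical interest.

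\subsection{Proximal-type method with rounding}

A finite family $\mathcal A$ of affine hyperplanes divides $\real^d$ into \emph{cells}. Two points share a cell if, for each $A\in\mathcal A$, they both lie on $A$ or lie strictly on the same side of it. Let $L(x)$ be the intersection of the hyperplanes containing $x$, with $L(x)=\real^d$ if there are none. The cell of $x$ is convex and relatively open in $L(x)$.

\paragraph{Assumption PH:} The function $\varphi$ is polyhedral. The family $\mathcal A$ and the constants $\theta\ge1$ and $\bar r\in(0,\infty]$ satisfy:
\begin{itemize}
\item[(a)] On each cell, $\varphi$ is affine or identically $+\infty$.
\item[(b)] Let $x\in\dom\varphi$ and $A\in\mathcal A$. If $A$ meets $L(x)$, then $\dist(x,L(x)\cap A)\le\theta\dist(x,A)$. Otherwise $\dist(x,A)\ge\bar r$.
\end{itemize}

Such data exist for \emph{every} polyhedral $\varphi$. For (a), take the hyperplanes that define its domain and those on which two of its affine pieces agree. For (b), there are only finitely many pairs $(L,A)$. If $A$ cuts $L$, the ratio of the two distances is constant on $L\setminus A$. If $A$ misses $L$, the distance to $A$ is a positive constant on $L$.

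Let $m\le d$ be the dimension of the span of the normals of $\mathcal A$, and define
\begin{align*}
\chi=1+m\theta^2,\qquad E(x)=\bigcup_{A\in\mathcal A,\ x\notin A}L(x)\cap A.
\end{align*}
For example, one can take $\chi=1+d$ for a box and $\chi=1+2d$ for the probability simplex.

\begin{algorithm}[H]
\caption{\quad Proximal-type method with rounding}\label{AlgRound}
\begin{algorithmic}[1]
\STATE Input: $x^0\in\dom\varphi$, step size $\alpha\in(0,1/M_g]$, and real radii $0\le r_k\le\bar r$.
\FOR{$k=0,1,2,\ldots$}
\STATE Set $x=\prox_{\alpha\varphi}(z^k)$.
\STATE While $\dist(x,E(x))<\theta r_{k+1}$, replace $x$ by a nearest point of $E(x)$.
\STATE Set $x^{k+1}=x$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Step 4 makes at most $m$ moves, each a projection onto an affine subspace. It does not involve $g$ or $h$.

\begin{theos}\label{ThmPoly}
Under Assumptions PR and PH, the iterates of Algorithm~\ref{AlgRound} satisfy the following.
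\begin{itemize}
\item[(a)] If $\sum_kr_k^2<\infty$, then $f(x^k)$ converges and every limit point of $\{x^k\}$ is critical.
\item[(b)] For all $k\ge1$,
\begin{align}\label{EqnPoly}
\sum_{j=1}^kr_j\|\nabla f(x^j)\|\le\Delta+\frac{\chi}{2\alpha}\sum_{j=1}^kr_j^2.
\end{align}
In particular, if $r_j\equiv\alpha\eps/\chi\le\bar r$, then
\begin{align*}
\avg{\|\nabla f(x^k)\|}\le\eps\qquad\text{for all}\quad k\ge\frac{2\chi\Delta}{\alpha\eps^2}.
\end{align*}
\end{itemize}
\end{theos}
\noindent We prove this result in Appendix~\ref{AppPoly}.

\paragraph{Comments:} When $\varphi\equiv0$, take $\mathcal A$ empty, so that $\chi=1$. The method is then~\cite[Algorithm 1]{KW}, whatever the radii. Choosing $r_j=\alpha\|\nabla f(x^j)\|$ turns~\eqref{EqnPoly} into $\sum_j\|\nabla f(x^j)\|^2\le2\Delta/\alpha$, and in this case the proof also admits the term $j=0$. This is exactly the bound of~\cite[Theorem 1]{KW}. When $\varphi$ is the indicator of a polyhedron, Theorem~\ref{ThmPoly} removes their requirement that the level set lie in the interior of the constraint set. In contrast with~\cite[Theorem 2]{KW}, the function $h$ enters the bound only through $\Delta$.

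\subsection{Sparse and low-rank penalties}

For norms of the following kind, rounding amounts to hard thresholding. For the $\ell_1$-norm, a finer analysis improves the factor $\chi=1+d$ to order $\sqrt d$.

\paragraph{Assumption NN:} The coordinates of $x$ are partitioned into matrix blocks $X_i$, and $\varphi(x)=\sum_i\lambda_i\|X_i\|_*$ with $0\le\lambda_i\le\lambda$. The blocks have $m$ singular values in total, counting zeros.

\medskip
Scalar blocks give a weighted $\ell_1$-norm, with $m=d$. Column blocks give the group Lasso penalty, where $m$ is the number of groups.

\begin{algorithm}[H]
\caption{\quad Proximal-type method with thresholding}\label{AlgThresh}
\begin{algorithmic}[1]
\STATE Input: $x^0$, step size $\alpha\in(0,1/M_g]$, and accuracy $\eps>0$. Set $\tau=\alpha\eps/(2\sqrt m)$.
\FOR{$k=0,1,2,\ldots$}
\STATE Obtain $x^{k+1}$ from $\prox_{\alpha\varphi}(z^k)$ by zeroing all singular values that are at most $\tau$.
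\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theos}\label{ThmThresh}
Under Assumptions PR and NN, Algorithm~\ref{AlgThresh} satisfies $\avg{\|\nabla f(x^k)\|}\le\eps$ in each of the following cases:
\begin{itemize}
\item[(a)] all blocks are scalars, and $\displaystyle k\ge\sqrt d\,\Big(1+\frac{8\Delta}{\alpha\eps^2}\Big)$;
\item[(b)] the blocks are arbitrary, and $\displaystyle k\ge\Big(3+\frac{4\lambda\sqrt m}{\eps}\Big)\Big(1+\frac{8\Delta}{\alpha\eps^2}\Big)$.
\end{itemize}
\end{theos}
\noindent The proof appears in Appendix~\ref{AppThresh}.

\paragraph{Comments:} Part (a) is informative even when $h$ has an $M_h$-Lipschitz gradient. The sharp bounds for the unmodified method are then of order $(M_g+M_h)\Delta/\eps^2$~\cite{AKZ,RPG}. Ours is smaller once $M_h\gg\sqrt d\,M_g$.

\subsection{General convex penalties}

No bound in terms of $M_g$, $\Delta$ and $\eps$ alone can hold for all $\varphi$. Indeed, any function with a $K$-Lipschitz gradient has the form $\frac K2\|x\|^2-h(x)$ with $h$ convex, so the lower bound of~\cite{CDHS} applies with $K$ arbitrarily large. The next result shows that it is enough to know, in addition, the dimension and the size of the subgradients.

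\begin{theos}\label{ThmGen}
Under Assumption PR, suppose that $\|x-x^0\|<R$ whenever $f(x)\le f(x^0)$. Let $G$ satisfy
\begin{align*}
\|\nabla g(x)-u\|+8M_gR\le G\qquad\text{for all $x\in B(x^0,8R)$ and $u\in\partial h(x)$.}
\end{align*}
There is a deterministic method that, given $\varphi,M_g,R,G$ and $\eps\in(0,G)$, finds a point $x$ with $f(x)\le f(x^0)$ and $\|\nabla f(x)\|\le\eps$ using at most $C_d(G/\eps)^{2d}$ queries. The constant $C_d$ depends only on $d$.
\end{theos}
\noindent The method and its analysis are given in Appendix~\ref{AppGen}. A finite $G$ always exists, since $h$ is locally Lipschitz. The bound counts queries only, and not computations with the known function $\varphi$.

\section{Lower bounds}

We now show that the extra factors in Theorem~\ref{ThmThresh} are inherent in the problem.

\begin{theos}\label{ThmLower}
There are universal constants $c,C>0$ with the following property. Let $\kappa:=M\Delta_0/\eps^2\ge C$, and consider either of two settings:
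\begin{itemize}
\item[(a)] $\varphi(x)=\lambda\|x\|_1$ on $\real^d$, with $d\ge C\kappa^2$ and $\lambda\ge d^2\eps$. Set $K=c\,\kappa\sqrt d/\log d$.
\item[(b)] $\varphi(y,w)=\lambda\|y\|$ on $\real^n\times\real^n$, with $\lambda\ge8\eps$ and $n$ sufficiently large in terms of $\kappa$ and $\lambda/\eps$. Set $K=c\,\kappa\lambda/\eps$.
\end{itemize}
For every randomized algorithm, there are $g$, $h$, $x^0$ and a subgradient selection $u$, satisfying Assumption PR with $M_g\le M$ and $\Delta\le\Delta_0$, such that with probability at least $1/2$ each of the first $\lfloor K\rfloor$ query points has $\|\nabla f(x)\|>\eps$.
\end{theos}
\noindent We give the proof in Appendix~\ref{AppLower}.

\paragraph{Comments:} Setting (b) satisfies Assumption NN with $m=2$. Its dimension-free complexity is therefore $\Theta(\lambda M\Delta_0/\eps^3)$, attained by Algorithm~\ref{AlgThresh} with $\alpha=1/M$. In particular, the dimension-free $\eps^{-2}$ rate of~\cite{KW} cannot be extended to this penalty by any algorithm. Both lower bounds concern the criterion~\eqref{EqnGrad}, which uses the subgradient that the algorithm has actually seen.

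\section{Some illustrative applications}

\subsection{Best subset selection}

Given a response $y$ and a design matrix $B$, consider the formulation~\cite{GTT}
\begin{align}\label{EqnSubset}
f(x)=\|y-Bx\|^2+\lambda\|x\|_1-\lambda\max_{|I|=s}\sum_{i\in I}|x_i|.
\end{align}
The last term is not differentiable, so the gradient bound of~\cite[Theorem 2]{KW} does not apply. Corollary 5 of~\cite{KW} gives a fast asymptotic rate, with unspecified constants, under a gap condition and a uniqueness condition at a limit point. Theorem~\ref{ThmThresh}(a) needs neither condition. Since $f\ge0$ and $M_g=2\|B\|_{\rm op}^2$, it yields the following.

\begin{cors}
Apply Algorithm~\ref{AlgThresh} to~\eqref{EqnSubset} with $x^0=0$ and $\alpha=1/M_g$. For every $\lambda$ and $s$, we have $\avg{\|\nabla f(x^k)\|}\le\eps$ as soon as $k\ge\sqrt d\,\big(1+16\|B\|_{\rm op}^2\|y\|^2/\eps^2\big)$.
\end{cors}

\subsection{Low-rank estimation}

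For $d_1\times d_2$ matrices, the analogue of~\eqref{EqnSubset} takes $\varphi(X)=\lambda\|X\|_*$, with $h(X)$ equal to $\lambda$ times the sum of the $s$ largest singular values. Theorem~\ref{ThmThresh}(b) applies with $m=\min\{d_1,d_2\}$. The thresholding reuses the singular value decomposition computed in the proximal step.

\section{Discussion}

We have shown that a small gradient can be guaranteed when both $h$ and $\varphi$ are non-smooth, and that the geometry of $\varphi$ then governs the rate. Polyhedral penalties keep the exponent $2$, whereas a single Euclidean norm raises it to $3$.

Several questions remain. Our bounds for the $\ell_1$-norm differ by a factor $\log d$, and the lower bound requires large $d$ and $\lambda$. We do not know the best dependence on $m$ and $\theta$ in Theorem~\ref{ThmPoly}. Nor do we claim that the exponent $2d$ in Theorem~\ref{ThmGen} is optimal.

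\appendix

\section{Technical background}\label{AppBack}

In this appendix and the next two, we use the functions
\begin{align*}
\Phi(x)=\alpha\varphi(x)+\tfrac12\|x\|^2,\qquad H(x)=\tfrac12\|x\|^2-\alpha g(x)+\alpha h(x).
\end{align*}
Both are convex because $\alpha M_g\le1$. Moreover,
\begin{align*}
\alpha f=\Phi-H,\qquad z^k\in\partial H(x^k),\qquad \alpha\|\nabla f(x^k)\|=\dist\big(z^k,\partial\Phi(x^k)\big).
\end{align*}
For a closed convex function $\Psi\ge\Phi$ with the same domain, define the Fenchel gap
\begin{align*}
D_\Psi(x,z)=\Psi(x)-\ip zx-\min_y\big\{\Psi(y)-\ip zy\big\}\ge0.
\end{align*}
The minimum is attained, since $\Phi$ is strongly convex. The first lemma is the usual descent estimate for an inexact DC iteration.

\begin{lems}\label{LemDescent}
For any points $x^0,\ldots,x^k\in\dom\varphi$,
\begin{align*}
\sum_{j=0}^kD_\Psi(x^j,z^j)\le\alpha\Delta+(\Psi-\Phi)(x^0)+\sum_{j=0}^{k-1}D_\Psi(x^{j+1},z^j).
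\end{align*}
\end{lems}
\begin{proof}
The inequality $H(y)\ge H(x^j)+\ip{z^j}{y-x^j}$ gives
\begin{align}\label{EqnStep}
(\Psi-H)(y)\le(\Psi-H)(x^j)-D_\Psi(x^j,z^j)+D_\Psi(y,z^j).
\end{align}
Take $y=x^{j+1}$ for $j<k$, and a zero of $D_\Psi(\cdot,z^k)$ for $j=k$. Sum these inequalities and use $\Psi-H\ge\alpha f^*$.
\end{proof}

The second lemma converts a small gap into a small gradient.

\begin{lems}\label{LemGap}
Suppose that $\partial\Psi(x)\ne\emptyset$, that $\Lambda,r\ge0$, and that
\begin{align}\label{EqnUpper}
\Psi(x+e)\le\Psi(x)+\sup_{v\in\partial\Psi(x)}\ip ve+\frac\Lambda2\|e\|^2\qquad\text{whenever }\|e\|\le r.
\end{align}
Then $r\dist(z,\partial\Psi(x))\le D_\Psi(x,z)+\Lambda r^2/2$ for every $z$.
\end{lems}
\begin{proof}
Let $v$ be the projection of $z$ onto $\partial\Psi(x)$. We may assume $z\ne v$. For $e=r(z-v)/\|z-v\|$, the supremum in~\eqref{EqnUpper} equals $\ip ve$. Hence
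\begin{align*}
D_\Psi(x,z)\ge\Psi(x)-\Psi(x+e)+\ip ze\ge r\|z-v\|-\Lambda r^2/2.\tag*{\qedhere}
\end{align*}
\end{proof}

We also use three standard facts.
\begin{itemize}
\item[(i)] If $\varphi$ is polyhedral and finite at $x$, then $\partial\varphi(x)$ is non-empty, and its support function is the directional derivative $\varphi'(x;\cdot)$~\cite[Theorem 23.10]{Roc}.
\item[(ii)] If $X=U\Sigma V^\top$ is a reduced singular value decomposition, then $\partial\|X\|_*=UV^\top+\mathcal W$, where $\mathcal W=\{W:U^\top W=0,\ WV=0,\ \|W\|_{\rm op}\le1\}$~\cite{Wat}.
\item[(iii)] By John's ellipsoid theorem, a compact convex subset of $\real^d$ that contains no ball of radius $t$ has width at most $2dt$ in some direction.
\end{itemize}

\section{Proof of Theorem~\ref{ThmPoly}}\label{AppPoly}

The argument rests on two properties of the rounding step.

\begin{lems}\label{LemRound}
Let $x$ be obtained from $p=\prox_{\alpha\varphi}(z)$ by Step 4 with radius $r\le\bar r$. Then the step makes at most $m$ moves, and $D_\Phi(x,z)\le m\theta^2r^2/2$. Moreover, condition~\eqref{EqnUpper} holds at $x$ with $\Psi=\Phi$ and $\Lambda=1$.
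\end{lems}
\noindent We first deduce the theorem, and then prove the lemma in Appendix~\ref{AppLemRound}.

\paragraph{The bound~\eqref{EqnPoly}:} Lemmas~\ref{LemDescent} and~\ref{LemRound} give
\begin{align}\label{EqnSumGap}
\sum_{j=0}^kD_\Phi(x^j,z^j)\le\alpha\Delta+\frac{m\theta^2}2\sum_{j=1}^kr_j^2.
\end{align}
Lemmas~\ref{LemGap} and~\ref{LemRound} give $\alpha r_j\|\nabla f(x^j)\|\le D_\Phi(x^j,z^j)+r_j^2/2$ for $j\ge1$. Summing proves~\eqref{EqnPoly}. With $r_j\equiv\alpha\eps/\chi$, it reads $\avg{\|\nabla f(x^k)\|}\le\chi\Delta/(\alpha\eps k)+\eps/2$, which completes part (b).

\paragraph{Function values and limit points:} Suppose that $\sum r_k^2<\infty$. By~\eqref{EqnStep}, we have $\alpha f(x^{k+1})\le\alpha f(x^k)+m\theta^2r_{k+1}^2/2$. Since $f$ is bounded below, $f(x^k)$ converges. By~\eqref{EqnSumGap}, we have $D_\Phi(x^k,z^k)\to0$.

Let $x^k\to\bar x$ along a subsequence. The map $\partial H$ is locally bounded with closed graph, so $z^k\to\bar z\in\partial H(\bar x)$ along a further subsequence. Lower semi-continuity gives $D_\Phi(\bar x,\bar z)=0$, that is, $\bar z\in\partial\Phi(\bar x)$. Thus $\bar x$ is critical.

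\subsection{Proof of Lemma~\ref{LemRound}}\label{AppLemRound}

Consider one move from $y$ to $y'$. The point $y'$ is the projection of $y$ onto $L(y)\cap A$, for some $A$ not containing $y$. Since $L(y')\subseteq L(y)\cap A$, the codimension of $L$ increases, so there are at most $m$ moves. All later moves take place inside $L(y')$, and are therefore orthogonal to $y'-y$. It follows that $\|x-p\|^2\le m\theta^2r^2$.

Because $y'$ is a nearest point of $E(y)$, the segment $[y,y')$ lies in the cell of $y$. It can also be prolonged slightly beyond $y$ within that cell. Hence $\varphi$ is affine on the prolonged segment, and by closedness up to $y'$. For any $v\in\partial\varphi(y)$, we deduce that $\varphi(y')=\varphi(y)+\ip v{y'-y}$, and so $v\in\partial\varphi(y')$. Applying this to every move with $v=(z-p)/\alpha\in\partial\varphi(p)$, we obtain $\alpha\varphi(x)=\alpha\varphi(p)+\ip{z-p}{x-p}$. Therefore
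\begin{align*}
D_\Phi(x,z)=\Phi(x)-\Phi(p)-\ip z{x-p}=\tfrac12\|x-p\|^2\le m\theta^2r^2/2.
\end{align*}

At termination, Assumption PH(b) shows that every hyperplane not containing $x$ is at distance at least $r$ from $x$. For $0<\|e\|\le r$, the open segment $(x,x+e)$ thus lies in a single cell. Consequently, either $\varphi'(x;e)=+\infty$ or $\varphi(x+e)=\varphi(x)+\varphi'(x;e)$. Fact (i) now gives~\eqref{EqnUpper} with $\Lambda=1$.

\section{Proof of Theorem~\ref{ThmThresh}}\label{AppThresh}

We interpret Algorithm~\ref{AlgThresh} as an exact DC iteration for a slightly larger function $\Psi$. The rounding error is then paid only once.

\paragraph{The function $\Psi$:} Let $\psi_i(t)=(\alpha\lambda_i+\tau)t+\frac12(t-\tau)_+^2$, and let $\mathcal B$ be the set of points whose blocks all have operator norm at most $\tau$. Writing $\sigma_l$ for singular values, define the convex function
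\begin{align*}
\Psi(x)=\sum_{i,l}\psi_i\big(\sigma_l(X_i)\big)=\sum_i(\alpha\lambda_i+\tau)\|X_i\|_*+\tfrac12\dist(x,\mathcal B)^2.
\end{align*}
The last term has a $1$-Lipschitz gradient. For $t\ge0$, the difference $\psi_i(t)-\alpha\lambda_it-t^2/2$ lies in $[0,\tau^2/2]$. Hence $0\le\Psi-\Phi\le m\tau^2/2$.

The function $\psi_i(t)-\sigma t$ is minimized over $t\ge0$ at $t=0$ if $\sigma\le\alpha\lambda_i+\tau$, and at $t=\sigma-\alpha\lambda_i$ otherwise. This is the rule that the algorithm applies to the singular values of $z^k$. By von Neumann's trace inequality, $D_\Psi(x^{k+1},z^k)=0$. Lemma~\ref{LemDescent} therefore gives
\begin{align}\label{EqnBudget}
\sum_{j=1}^kD_\Psi(x^j,z^j)\le\Gamma:=\alpha\Delta+\frac{m\tau^2}2=\frac{\alpha^2\eps^2}8\Big(1+\frac{8\Delta}{\alpha\eps^2}\Big).
\end{align}

Fix $j\ge1$, and let $X=U\Sigma V^\top$ be the $i$th block of $x^j$. Its non-zero singular values exceed $\tau$. By fact (ii), the corresponding blocks of $\partial\Psi(x^j)$ and $\partial\Phi(x^j)$ are
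\begin{align*}
X+\alpha\lambda_iUV^\top+(\alpha\lambda_i+\tau)\mathcal W\qquad\text{and}\qquad X+\alpha\lambda_iUV^\top+\alpha\lambda_i\mathcal W.
\end{align*}
So each point of $\partial\Psi(x^j)$ is within distance $\tau\sqrt m=\alpha\eps/2$ of $\partial\Phi(x^j)$. If~\eqref{EqnUpper} holds at $x^1,\ldots,x^k$ with parameters $(\Lambda,r)$, then Lemma~\ref{LemGap} and~\eqref{EqnBudget} yield
\begin{align}\label{EqnMaster}
\alpha\avg{\|\nabla f(x^k)\|}\le\frac{\alpha\eps}2+\frac{\Lambda r}2+\frac{\Gamma}{rk}.
\end{align}

\paragraph{Part (a):} A perturbation of norm at most $\tau$ changes the sign of no non-zero coordinate of $x^j$. Thus~\eqref{EqnUpper} holds with $\Lambda=1$ and $r=\tau\le\alpha\eps/2$. For $k\ge8\sqrt d\,\Gamma/(\alpha\eps)^2$, each of the last two terms in~\eqref{EqnMaster} is at most $\alpha\eps/4$.

\paragraph{Part (b):} For a perturbation $E$ of the block $X$, set
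\begin{align*}
P=EV,\qquad Q=U^\top E(I-VV^\top),\qquad E_\perp=(I-UU^\top)E(I-VV^\top).
\end{align*}
Then $QV=0$ and $\|P\|^2+\|Q\|^2\le\|E\|^2$. Moreover,
\begin{align*}
X+E=(U\Sigma^{1/2}+P\Sigma^{-1/2})(\Sigma^{1/2}V^\top+\Sigma^{-1/2}Q)-(P\Sigma^{-1/2})(\Sigma^{-1/2}Q)+E_\perp.
\end{align*}
Applying $\|YZ\|_*\le\frac12(\|Y\|^2+\|Z\|^2)$ to both products, we find that
\begin{align*}
\|X+E\|_*\le\|X\|_*+\ip{UV^\top}E+\|E_\perp\|_*+\|E\|^2/\tau.
\end{align*}
The two middle terms form the support function of $\partial\|X\|_*$ at $E$. Hence~\eqref{EqnUpper} holds for every $r$, with
\begin{align*}
\Lambda=1+\frac{2(\alpha\lambda+\tau)}\tau=3+\frac{4\lambda\sqrt m}\eps.
\end{align*}
Take $r=\alpha\eps/(2\Lambda)$. For $k\ge8\Lambda\Gamma/(\alpha\eps)^2$, each of the last two terms in~\eqref{EqnMaster} is again at most $\alpha\eps/4$.

\section{Proof of Theorem~\ref{ThmGen}}\label{AppGen}

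Here $\Phi$ and $H$ denote general convex functions on $\real^d$. The function $\Phi$ is known, and a query at $x$ returns $H(x)$ and a subgradient $z(x)\in\partial H(x)$.

\begin{lems}\label{LemSearch}
For each $d\ge0$ there is a constant $A_d\ge2$ with the following property. Let $\eta,\rho>0$. Suppose that $\Phi$ is $G$-Lipschitz on $\real^d$ and $H$ is $G$-Lipschitz on $B(x^0,2\rho)$, and set $\phi=\Phi-H$. With at most $A_d(1+G/\eta)^{2d}$ queries, one can find a queried point $x\in B(x^0,2\rho)$ such that $\phi(x)\le\phi(x^0)-\eta\|x-x^0\|$ and
\begin{align*}
\text{either}\quad\|x-x^0\|\ge\rho\quad\text{or}\quad\dist\big(z(x),\partial\Phi(x)\big)\le A_d\eta.
\end{align*}
\end{lems}
\noindent The lemma is proved in Appendix~\ref{AppLemSearch}.

To deduce the theorem, let $H=\frac{M_g}2\|\cdot-x^0\|^2-g+h$. Its subgradients on $B(x^0,8R)$ have norm at most $G$. Let $\Phi_0$ equal $\varphi+\frac{M_g}2\|\cdot-x^0\|^2$ on $B(x^0,R)$ and $+\infty$ elsewhere, and define
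\begin{align*}
\Phi(x)=\min_{x'}\big\{\Phi_0(x')+2G\|x-x'\|\big\}\le\Phi_0(x).
\end{align*}
Apply the lemma with Lipschitz constant $2G$, radius $\rho=4R$ and $\eta=\eps/A_d$. Let $x$ be the output, and let $x'$ attain the minimum above.

If $\|x-x^0\|\ge4R$, then $\|x-x'\|\ge3R$. Since $\phi$ is $3G$-Lipschitz on $B(x^0,8R)$, we would have $\phi(x)\ge\phi(x')+G\|x-x'\|\ge\phi(x^0)$, contrary to the lemma. Hence some $v\in\partial\Phi(x)$ satisfies $\|v-z(x)\|\le\eps$, and in particular $\|v\|<2G$. The inequalities
\begin{align*}
\Phi(x)-\|v\|\,\|x-x'\|\le\Phi(x')\le\Phi_0(x')=\Phi(x)-2G\|x-x'\|
\end{align*}
force $x'=x$. Therefore $\Phi(x)=\Phi_0(x)$ and $v\in\partial\Phi_0(x)$. It follows that $f(x)=\phi(x)\le\phi(x^0)\le f(x^0)$, so $x$ is interior to $B(x^0,R)$. Thus $v-M_g(x-x^0)\in\partial\varphi(x)$, which gives $\|\nabla f(x)\|\le\eps$.

\subsection{Proof of Lemma~\ref{LemSearch}}\label{AppLemSearch}

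We use induction on $d$. If $d=0$ or $\eta>G$, return $x^0$. Otherwise write $B=B(x^0,\rho)$. Implied constants below depend only on $d$.

\paragraph{Step 1: Anchor points.} Take an $\eta$-net of $B(0,G)$ with $O((G/\eta)^d)$ points. For each net point $w$, choose a minimizer $a_w$ of $\Phi-\ip w\cdot$ over $B$. Call these points, together with $x^0$, the \emph{anchors}. Let $\delta(x)$ be the distance from $x$ to the nearest anchor, and set $r(x)=\eta\delta(x)/(4G)$. On $B$ we have $\delta(x)\le\rho$ and $r(x)\le\rho/4$.

We claim that for each $x\in B$ with $\delta(x)>0$, there is a unit vector $\nu$ such that
\begin{align}\label{EqnThin}
|\ip{v-v'}\nu|\le4d\eta\qquad\text{for all }v,v'\in\partial\Phi\big(B(x,r(x))\big).
\end{align}
If not, fact (iii) shows that the convex hull of these subgradients contains a ball of radius $2\eta$, and hence $B(w,\eta)$ for some net point $w$. Every $v$ in the hull satisfies $\Phi(y)\ge\Phi(x)+\ip v{y-x}-2Gr(x)$ for all $y$. Taking $y=a_w$ and maximizing over $v\in B(w,\eta)$ gives the contradiction
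\begin{align*}
0\ge\Phi(a_w)-\Phi(x)-\ip w{a_w-x}\ge\eta\delta(x)-2Gr(x)>0.
\end{align*}

\paragraph{Step 2: Warm start.} Let $\Psi=\Phi+\eta\|\cdot-x^0\|$ and $\psi=\Psi-H$. The decrease required by the lemma is the condition $\psi(x)\le\psi(x^0)$.

Take an $\eta/(6G)$-net of the unit sphere with $O((G/\eta)^{d-1})$ points. For each anchor $a$ and net direction $e$, the function $t\mapsto\Psi(a+te)$ is convex and $2G$-Lipschitz. Split $[0,\rho]$ into $O(G/\eta)$ intervals, in the interior of each of which its slope varies by at most $\eta/2$. Query $a+te$ at all endpoints $t$. This takes $O((G/\eta)^{2d})$ queries in total. Let $y_0$ minimize $\psi$ among these points, so that $\psi(y_0)\le\psi(x^0)$.

On each interval, $-H$ lies above its chord, and $\Psi$ lies at most $\eta t/2$ below its chord. Hence $\psi(a+te)\ge\psi(y_0)-\eta t/2$. Given $x\in B$, choose the nearest anchor $a$, the value $t=\delta(x)$, and the net direction closest to that of $x-a$. Since $\psi$ is $3G$-Lipschitz on $B(x^0,2\rho)$, we obtain
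\begin{align}\label{EqnWarm}
\psi(x)\ge\psi(y_0)-\eta\delta(x)\qquad\text{for all }x\in B.
\end{align}
If $\|y_0-x^0\|\ge\rho$, return $y_0$. Otherwise, if $\delta(y_0)=0$, then~\eqref{EqnWarm} and the convexity of $H$ give
\begin{align*}
\Phi(x)\ge\Phi(y_0)+\ip{z(y_0)}{x-y_0}-2\eta\|x-y_0\|
\end{align*}
for all $x$ near $y_0$. Hence $\dist(z(y_0),\partial\Phi(y_0))\le2\eta$, and we again return $y_0$.

\paragraph{Step 3: Descent.} In the remaining case, we construct points $y_1,y_2,\ldots$ with
\begin{align}\label{EqnMove}
\phi(y_{i+1})\le\phi(y_i)-3\eta\|y_{i+1}-y_i\|,\qquad r(y_i)/4\le\|y_{i+1}-y_i\|\le r(y_i).
\end{align}
If $\ell_i$ is the total length of the first $i$ moves, then $\psi(y_i)\le\psi(y_0)-2\eta\ell_i$. We return $y_i$ as soon as $\|y_i-x^0\|\ge\rho$. Until then,~\eqref{EqnWarm} gives $\delta(y_i)\ge2\ell_i$. Combined with $|\delta(y_i)-\delta(y_0)|\le\ell_i$, this implies
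\begin{align*}
\ell_i\le\delta(y_0)\qquad\text{and}\qquad\delta(y_i)\ge\tfrac23\delta(y_0)>0.
\end{align*}
Each move thus has length at least $\eta\delta(y_0)/(24G)$, and there are $O(G/\eta)$ moves.

To make a move, let $r=r(y_i)$ and take $\nu$ from~\eqref{EqnThin}. Apply the induction hypothesis on the hyperplane $y_i+\nu^\perp$, starting at $y_i$, with parameters $3\eta$ and $r/4$. Call the output $y$. If $\|y-y_i\|\ge r/4$, then $y_{i+1}=y$ satisfies~\eqref{EqnMove}.

Otherwise, recall that the subgradients of the restriction of $\Phi$ are the projections of those of $\Phi$. So there is $v\in\partial\Phi(y)$ for which the component of $v-z(y)$ in $\nu^\perp$ has norm at most $3A_{d-1}\eta$. If $|\ip{v-z(y)}\nu|\le(4d+3)\eta$, return $y$, noting that $\psi(y)\le\psi(y_i)$. If not, orient $\nu$ so that this inner product is negative, and set $y_{i+1}=y+r\nu/2$. For $v'\in\partial\Phi(y_{i+1})$, convexity and~\eqref{EqnThin} give
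\begin{align*}
\phi(y_{i+1})-\phi(y)\le\frac r2\ip{v'-z(y)}\nu\le-3\eta\,\frac r2.
\end{align*}
Together with the decrease from $y_i$ to $y$, this proves~\eqref{EqnMove}.

The number of queries is $O((G/\eta)^{2d})+O(G/\eta)\cdot A_{d-1}(1+G/\eta)^{2d-2}$. Choosing $A_d$ large enough completes the induction.

\section{Proofs of the negative results}

\subsection{Proof of Proposition~\ref{PropFail}}\label{AppFail}

Let $c_k=2^{-k}$ and $t_k=c_k^2/64$. Let $e(k)$ be the basis vector $e_1$ for even $k$ and $e_2$ for odd $k$. Define
\begin{align*}
x^k=t_ke(k)+c_ke_3,\qquad u^k=x^{k+1}+e(k+1)+e_3,\qquad \ell_k(x)=c_k+\frac{c_k^2}4+\ip{u^k}{x-x^k}.
\end{align*}
The function $h=\sup_k\ell_k$ is finite, convex and Lipschitz, so $f$ is coercive. For $k\ne j$ we have $|c_j-c_k|\ge c_j/2$, and hence
\begin{align*}
\ell_j(x^j)-\ell_k(x^j)\ge\frac{(c_j-c_k)^2}4-2t_j\ge\frac{c_j^2}{32}.
\end{align*}
Thus $h=\ell_j$ near $x^j$, and $\nabla h(x^j)=u^j$. It follows that $z^j=u^j$, and soft thresholding this vector at level one gives $x^{j+1}$. The $e(j)$-coordinate of $\nabla f(x^j)$ equals $t_j+1>1$.

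\subsection{Proof of Theorem~\ref{ThmLower}}\label{AppLower}

Replacing $f(x)$ by $af(bx)$, for suitable $a,b>0$, leaves $\kappa$ and $\lambda/\eps$ unchanged. We may therefore take $M=4$, with $\eps=1$ in part (a) and $\eps=1/2$ in part (b). In both parts $g(x)=2\|x\|^2$. We construct $f$ as the minimum of an ordered list of random functions, called \emph{pieces}, and set $h=g+\varphi-f$. The oracle answers according to the first piece that attains the minimum. The initial gap will be $O(N)$ for an integer parameter $N$, which we take to be a small multiple of $\kappa$.

\begin{lems}\label{LemHide}
Let the oracle $\mathsf O$ depend on random parameters $\omega_1,\ldots,\omega_T$, and let $\mathsf O_t$ be oracles depending only on $\omega_1,\ldots,\omega_t$. Suppose that, for every $t<T$ and every fixed $x$, the event
\begin{align*}
\mathsf O(x)=\mathsf O_t(x)\quad\text{and}\quad\|\nabla f(x)\|>\eps
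\end{align*}
has probability at least $1-1/(2T)$ given $\omega_1,\ldots,\omega_{t-1}$. Then for each randomized algorithm there is a value of the parameters for which, with probability at least $1/2$, the first $T-1$ queries all have $\|\nabla f(x)\|>\eps$.
\end{lems}
\begin{proof}
Run the algorithm with its $t$th query answered by $\mathsf O_t$. That query depends only on the random seed and on $\omega_1,\ldots,\omega_{t-1}$. By a union bound, the displayed event holds at all $T-1$ queries with probability at least $1/2$. In that case, by induction on $t$, this run coincides with the run against $\mathsf O$. Averaging over the parameters gives the claim.
\end{proof}

\subsubsection{Part (a)}

\paragraph{Construction:} Write $x=(y,w)\in\real^n\times\real^{d-n}$ with $n=\lfloor d/2\rfloor$, and index $y$ by the integers modulo $n$. Set
\begin{align*}
\beta=\frac{21}{\sqrt n},\qquad b=\lceil3\log_2n\rceil,\qquad L=\Big\lfloor\frac1{b\beta}\Big\rfloor,\qquad T=NL,\qquad W=6+\frac{72N}\beta.
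\end{align*}
By the assumption on $d$, we may suppose that $n\ge784N^2$ and $L\ge2$. Then $N\beta\le3/4$, $T\le n/588$ and $WbT\le n^2\le\lambda$.

Write each $t\in\{1,\ldots,T\}$ as $t=jL+i$, with $0\le j<N$ and $1\le i\le L$. Using independent uniform indices $\omega_t=(\omega_{t,1},\omega_{t,2},\ldots)$, define
\begin{align*}
\mu_t(x)=\min_{a\bmod n}\ \sum_{l=1}^b|y_{a+\omega_{t,l}}|\quad\text{if }i<L,\qquad\mu_t(x)=|w_{\omega_{t,1}}|+|w_{\omega_{t,2}}|\quad\text{if }i=L.
\end{align*}
Let $q_1(x)=\sum_l(|y_l|-\beta)^2$ and $q_2(x)=\sum_l(|w_l|-1)^2$. We take $f=\min_tP_t$, where
\begin{align*}
P_t&=W\sum_{s<t}\mu_s+6\mu_t+\Big(1+\frac iL\Big)q_1+\Big(1+\frac jN\Big)q_2-c_t,\\
c_t&=\frac{14t}L+22j+19\cdot\mathbf 1\{i=L\}\in[0,36N].
\end{align*}
Let $x^0$ have all $y$-coordinates equal to $\beta$ and all $w$-coordinates equal to $1$. Then $f(x^0)\le6b\beta-14/L\le0$, so $\Delta\le36N$.

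Fixing $t$ and the shifts $a$ turns $P_t$ into a function of the form
\begin{align}\label{EqnPiece}
\sum_{l=1}^d\big\{\gamma_l|x_l|+\zeta_l(|x_l|-x^0_l)^2\big\}-c_t,\qquad\zeta_l\in[1,2],\quad\gamma_l\in\{0\}\cup[6,\lambda].
\end{align}
Subtracting it from $g+\varphi$ gives $\sum_l\{(2-\zeta_l)x_l^2+(\lambda-\gamma_l+2\zeta_lx^0_l)|x_l|\}$ plus a constant. The function $h$ is the maximum of these convex functions, and so is convex. The oracle selects the first minimizing $t$ and the first minimizing shifts. It returns the subgradient of the selected function, with the convention $\operatorname{sign}(0)=1$. Let $\mathsf O_t$ be the same oracle for $\min_{s\le t}P_s$.

\paragraph{Only the last piece can have a small gradient:} Suppose that the oracle selects $t<T$ at $x$, and that $\|\nabla f(x)\|\le1$. Use the coefficients in~\eqref{EqnPiece}. If $x_l\ne0$ or $\gamma_l=0$, the $l$th coordinate of $\nabla f(x)$ has magnitude $|\gamma_l+2\zeta_l(|x_l|-x^0_l)|$. This is at least $2$ when $\gamma_l\ge6$. Hence $x_l=0$ whenever $\gamma_l>0$, and
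\begin{align*}
\mu_s(x)=0\quad\text{for all }s\le t,\qquad\sum_{l:\,\gamma_l=0}(|x_l|-x^0_l)^2\le\frac14.
\end{align*}
It follows that $q_1\le\frac14+bT\beta^2\le1$ and $q_2\le\frac14+2N\le3N$. Also $\|w\|_\infty\le3/2$ and $\|y\|_1\le2n\beta$. If $L$ divides $t+1$, then $\mu_{t+1}\le3$. Otherwise, averaging over shifts gives $\mu_{t+1}\le2b\beta\le2/L$. Therefore
\begin{align*}
P_{t+1}(x)-P_t(x)\le\begin{cases}
12/L+1/L-14/L&\text{if }i\le L-2,\\
18+1/L-14/L-19&\text{if }i=L-1,\\
12/L+3-14/L-3&\text{if }i=L.
\end{cases}
\end{align*}
All three bounds are negative, which contradicts the choice of $t$.

\paragraph{Later pieces are hidden:} Fix $x$ and $t=jL+i<T$, and condition on $\omega_1,\ldots,\omega_{t-1}$. If $q_1\le55$, fewer than $n/2$ coordinates have $|y_l|<\beta/2$. If $q_2\le70N$, at most $280N$ coordinates have $|w_l|<1/2$. Outside an event of probability $n2^{-b}+(280N/n)^2\le101/n\le1/(2T)$, we thus have both implications
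\begin{align*}
i<L\text{ and }q_1\le55\ \Longrightarrow\ \mu_t\ge\beta/2,\qquad\qquad q_2\le70N\ \Longrightarrow\ \mu_{(j+1)L}\ge1/2.
\end{align*}
Assume that they hold, and consider any $t'=j'L+i'>t$.
\begin{itemize}
\item If $j'=j$ and $q_1\le55$, then $P_{t'}-P_t\ge(W-6)\beta/2-36N=0$.
\item If $j'=j$ and $q_1>55$, then $P_{t'}-P_{jL+1}\ge41(i'-1)/L-19\cdot\mathbf 1\{i'=L\}\ge0$.
\item If $j'>j$ and $q_2\le70N$, then $P_{t'}-P_{jL+1}\ge W/2-36N\ge0$.
\item If $j'>j$ and $q_2>70N$, then $P_{t'}-P_{jL+1}\ge70(j'-j)-36(j'-j)-33\ge0$.
\end{itemize}
So the first minimizing piece has index at most $t$. Hence $\mathsf O(x)=\mathsf O_t(x)$ and $\|\nabla f(x)\|>1$. Lemma~\ref{LemHide} applies, and $T$ is of order $N\sqrt d/\log d$.

\subsubsection{Part (b)}

\paragraph{Construction:} Here $\lambda\ge4$. Set $L=\lfloor\lambda\rfloor$, $T=NL$, $S=3\sqrt\lambda$ and $W=6000$. Fix unit vectors $e$ in the $y$-space and $v_0$ in the $w$-space. Draw unit vectors $v_1,\ldots,v_T$ in turn, each uniformly subject to being orthogonal to $e$ and to its predecessors. The vector $v_s$ is drawn from the $w$-space if $L$ divides $s$, and from the $y$-space otherwise. For $0\le j<N$ and $1\le i\le L$, define
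\begin{align*}
a_{j,0}=(\lambda+2)e+W\sum_{l=0}^jv_{lL},\qquad a_{j,i}=a_{j,i-1}+\beta_iv_{jL+i-1}+\gamma_iv_{jL+i}.
\end{align*}
The pair $(\beta_i,\gamma_i)$ equals $(3,3)$ for $i\le L-2$, equals $(S,S)$ for $i=L-1$, and equals $(S,5)$ for $i=L$.

List these vectors in lexicographic order as $a^0,\ldots,a^J$. Their largest norm $A$ depends only on $N$ and $\lambda$. Choose $\delta>0$, also depending only on $N$ and $\lambda$, so that
\begin{align*}
2J\delta(A+1)\le\frac12\qquad\text{and}\qquad\delta\big(1+(A+1)^2\big)<\frac1{\lambda+1}.
\end{align*}
For $x=(y,w)$, we take $f=\min_\nu P_\nu$, where
\begin{align*}
P_\nu(x)=\lambda\|y\|+\tfrac12\|x\|^2-\ip{a^\nu}x+\nu\delta(1+\|x\|^2).
\end{align*}
Then $h=g+\varphi-f$ is a maximum of convex quadratics, and the oracle returns the gradient of the first active one.

The $y$-component of each $a^\nu$ has the form $(\lambda+2)e+p$, where $p\perp e$ and
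\begin{align*}
\|p\|^2\le36L+(S+3)^2+4S^2\le100\lambda.
\end{align*}
Its norm therefore lies in $[\lambda+2,\lambda+52]$. The $w$-component has squared norm $O(N)$. Hence $f\ge-O(N)$, while $f(0)=0$. We take $x^0=0$.

\paragraph{Only the last piece can have a small gradient:} Suppose that the oracle selects $a^\nu=a_{j,i}$ with $\nu<J$, and that $\|\nabla f(x)\|\le1/2$. Then $a^\nu$ is within distance $1/2$ of $(1+2\nu\delta)x+\partial\varphi(x)$. Taking an inner product with $x$ gives $\|x\|\le A+1$. By the choice of $\delta$, we have $x=\prox_\varphi(a^\nu+\xi)$ for some $\|\xi\|\le1$.

Thus $w$ equals the $w$-component of $a^\nu+\xi$. The vector $y$ equals its $y$-component multiplied by a factor $\vartheta$ with $1/(\lambda+1)\le\vartheta\le\min\{1,53/\lambda\}$. Note also that $a_{j+1,0}-a_{j,L}=(W-5)v_{(j+1)L}-3v_{jL}-p$. We obtain
\begin{align*}
\ip{a^{\nu+1}-a^\nu}x\ge\begin{cases}
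3(W-1)-3&\text{if }i=0,\\
3\vartheta(3-2)&\text{if }1\le i\le L-2,\\
\vartheta S(S-1)-5&\text{if }i=L-1,\\
4(W-5)-3(W+4)-\vartheta(\|p\|^2+\|p\|)&\text{if }i=L.
\end{cases}
\end{align*}
Since $\vartheta S(S-1)\ge6$ and $\vartheta(\|p\|^2+\|p\|)\le53\cdot105$, each bound is at least $1/(\lambda+1)$. The choice of $\delta$ then gives $P_{\nu+1}(x)<P_\nu(x)$, a contradiction.

\paragraph{Later pieces are hidden:} For $t=jL+i<T$ with $1\le i\le L$, let $\mathsf O_t$ use only the pieces up to $a_{j,i}$. It depends only on $v_1,\ldots,v_t$. Each later vector differs from either $a_{j,i}$ or $a_{j,0}$ by an element of $\operatorname{span}\{v_s:s\ge t\}$ of norm at most $2A$.

Let $\Pi$ be the projection onto this span. For fixed $x$, rotational invariance gives
\begin{align*}
\mathbb E\big[\|\Pi x\|^2\ \big|\ v_1,\ldots,v_{t-1}\big]\le\frac{T\|x\|^2}{n-T-1}.
\end{align*}
For large $n$, Markov's inequality yields $2A\|\Pi x\|\le\delta\|x\|\le\delta(1+\|x\|^2)$ with conditional probability at least $1-1/(2T)$. On this event, every later piece is at least as large at $x$ as some piece used by $\mathsf O_t$. Hence $\mathsf O(x)=\mathsf O_t(x)$ and $\|\nabla f(x)\|>1/2$. Lemma~\ref{LemHide} applies with $T=N\lfloor\lambda\rfloor$, which completes the proof.

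\begin{thebibliography}{99}

\bibitem{AKZ} H.~Abbaszadehpeivasti, E.~de Klerk, and M.~Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). \emph{Journal of Optimization Theory and Applications}, 202, 2024.

\bibitem{BD} T.~Blumensath and M.~E. Davies. Iterative thresholding for sparse approximations. \emph{Journal of Fourier Analysis and Applications}, 14, 2008.

\bibitem{BM} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. arXiv:2001.02968, 2020.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.

\bibitem{Eke} I.~Ekeland. On the variational principle. \emph{Journal of Mathematical Analysis and Applications}, 47, 1974.

\bibitem{FY} Z.~Feng and Y.~Yuan. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084, 2026.

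\bibitem{GTT} J.~Gotoh, A.~Takeda, and K.~Tono. DC formulations and algorithms for sparse optimization problems. \emph{Mathematical Programming}, 169, 2018.

\bibitem{GT} S.~Gratton and Ph.~L. Toint. Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof. arXiv:2601.15970, 2026.

\bibitem{Hof} A.~J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{Journal of Research of the National Bureau of Standards}, 49, 1952.

\bibitem{KW} K.~Khamaru and M.~J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. arXiv:1804.09629, 2018.

\bibitem{KS} G.~Kornowski and O.~Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.

\bibitem{LO} V.~Larsson and C.~Olsson. Convex low rank approximation. \emph{International Journal of Computer Vision}, 120, 2016.

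\bibitem{LHP} H.~A. Le Thi, V.~N. Huynh, and T.~Pham Dinh. Finding directional stationary points of DC programs. arXiv:2605.15838, 2026.

\bibitem{LPT} T.~Liu, T.~K. Pong, and A.~Takeda. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. \emph{Computational Optimization and Applications}, 73, 2019.

\bibitem{PRA} J.-S. Pang, M.~Razaviyayn, and A.~Alvarado. Computing B-stationary points of nonsmooth DC programs. \emph{Mathematics of Operations Research}, 42(1):95--118, 2017.

\bibitem{Roc} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{RPG} T.~Rotaru, P.~Patrinos, and F.~Glineur. Tight analysis of difference-of-convex algorithm (DCA) improves convergence rates for proximal gradient descent. In \emph{International Conference on Artificial Intelligence and Statistics}, 2025.

\bibitem{SS} K.~Sun and X.~A. Sun. Algorithms for difference-of-convex programs based on difference-of-Moreau-envelopes smoothing. \emph{INFORMS Journal on Optimization}, 5, 2023.

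\bibitem{Vav} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM Journal on Optimization}, 3, 1993.

\bibitem{Wat} G.~A. Watson. Characterization of the subdifferential of some matrix norms. \emph{Linear Algebra and its Applications}, 170, 1992.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. arXiv:1605.08003, 2016.

\bibitem{Xu} Y.~Xu, Q.~Qi, Q.~Lin, R.~Jin, and T.~Yang. Stochastic optimization for DC functions and non-smooth non-convex regularizers with non-asymptotic convergence. arXiv:1811.11829, 2018.

\bibitem{Zhang} J.~Zhang, H.~Lin, S.~Jegelka, S.~Sra, and A.~Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{Zou} G.~Zoutendijk. \emph{Methods of Feasible Directions}. Elsevier, 1960.

\end{thebibliography}

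\end{document}
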